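# The Price of Static Hypermutation in a (1+1) Artificial Immune System

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Corus, Oliveto and Yazdani showed that a (1+1) Artificial Immune System (AIS) with ageing benefits from adapting the exponent of its power-law hypermutation. Their static competitors were power laws with a fixed exponent. We ask what adaptation is worth against an *arbitrary* fixed distribution of mutation sizes. On Jump and Cliff with gaps up to $n/10$, measured against the known upper bounds for the adaptive AIS, the best fixed exponent loses a factor $n^{(1+o(1))\ln n/\ln\ln n}$, whereas the best fixed distribution loses only $\Theta(n/\log^2 n)$. Both results rest on a runtime estimate for Cliff, which also shows that, for linear gaps in this range, a constant exponent $\beta>1$ permits polynomial runtime exactly when $\beta\ge2$. We then construct a function that the adaptive AIS optimises in expected time $O(n^2\log n)$, while every static unbiased operator needs time $2^{\Omega(n)}$, even if the operator and the ageing threshold are tailored to that function.

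## CCS CONCEPTS

• **Theory of computation → Theory of randomized search heuristics**

## KEYWORDS

artificial immune systems, ageing, heavy-tailed mutation, parameter control, lower bounds, runtime analysis

## 1 INTRODUCTION

A parameter control mechanism is usually justified by comparing it with the static settings of the parameter that it controls. Jansen and Wegener [9] gave a function on which a mutation rate schedule is efficient while no fixed rate is. Dang and Lehre [5] separated self-adaptation exponentially from fixed rates, and from a uniform mixture of two rates, in non-elitist populations. However, a static operator may draw its mutation size from any distribution [6, 8]. Heavy-tailed distributions [7] give every size an inverse polynomial probability, which makes them much harder to beat. For example, the gain over heavy-tailed mutation that Krejca and Witt [11] prove on their hurdle-like function is polylogarithmic.

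In Artificial Immune Systems (AISs), heavy tails interfere with ageing. Ageing lets the search leave a local optimum through a worse solution [2, 13], and a large mutation can undo that escape. Corus, Oliveto and Yazdani studied this conflict on Cliff with a linear gap. They proved an exponential lower bound for one hypermutation operator, and an $O(n\log n)$ upper bound for another that rarely evaluates large mutations [1]. For a power-law evolutionary algorithm with exponent $\beta\ge2+\epsilon$ and ageing threshold $\tau$, they obtained the bound $O(\tau n^{3/2})$ [3, Theorem 20].

In [4] the same authors proposed to lower $\beta$ after each failure and reset it after each success, an idea related to stagnation detection [14]. The resulting AIS performs well on both Jump and Cliff. On suitable instances of a third function it beats all fixed exponents by a superpolynomial factor. This leaves open whether the advantage comes from adaptation, or merely from the power law being a poor static choice.

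In this paper we compare the adaptive AIS with the same algorithm using any static unbiased operator. We first bound the runtime on $\mathrm{Cliff}_d$, for all $d\le n/10$, in terms of one explicit sum. For every constant exponent $\beta>1$ this determines the order of the logarithm of the runtime. For linear $d$ and suitable $\tau$, the runtime is $\exp(\Theta(n^{2-\beta}))$ if $\beta<2$, polynomial if $\beta=2$, and $\Theta(n\log n)$ if $\beta>2$.

We then determine how closely a single static algorithm can approach the guarantees of [4] on all Jump and Cliff functions with gaps up to $n/10$. The best power law misses them by a superpolynomial factor. The best distribution misses them by $\Theta(n/\log^2n)$. On these benchmarks, therefore, most of the advantage is due to the shape of the power law, but a nearly linear factor is due to adaptation.

Finally, we show that in general no static distribution can replace adaptation. On a new function, the unmodified algorithm of [4] needs $O(n^2\log n)$ expected time and every static unbiased operator needs $2^{\Omega(n)}$, with or without ageing. We know of no earlier polynomial-versus-exponential separation of a self-adjusting (1+1) algorithm from this whole class.

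## 2 PRELIMINARIES

Throughout, $n$ is sufficiently large and $\log$ is the binary logarithm.

### 2.1 Algorithms from the Literature

The (1+1) AIS of [4] maximises $f:\{0,1\}^n\to\mathbb R$. It starts from a uniformly random $x$ of age 0 and repeats the following iteration.

1. Increase the age of $x$ by one.
2. Draw a size $M$, and create $y$ by flipping a uniformly random set of $M$ bits of $x$.
3. Give $y$ age 0 if $f(y)>f(x)$ (an *improvement*), and the age of $x$ otherwise.
4. Replace each of $x,y$ whose age is at least $\tau$, independently with probability $1/2$, by a uniformly random point of age 0.
5. Continue with the better of the two points, preferring $y$ in a tie.

The runtime $T$ is the number of iterations until the optimum is sampled. An iteration costs between one and three evaluations. It is an *ageing iteration* if both points have age at least $\tau$ in step 4, and a *restart* if both are replaced.

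The algorithm is *static* if $M$ always has the same distribution $p_k=\Pr(M=k)$, $0\le k\le n$. This covers every fixed unary unbiased operator [6]. Both $p$ and $\tau\in\{1,2,\dots,\infty\}$ may depend on $n$, and $\tau=\infty$ gives the elitist (1+1) algorithm. The *Fast (1+1) AIS$_\beta$*, for $\beta\ge1$, uses
$$p_k=k^{-\beta}\Big/\sum_{i=1}^n i^{-\beta},\qquad 1\le k\le n.\tag{1}$$
We call a static algorithm *regular* if $p_1\ge\dots\ge p_n$, $p_1=\Omega(1)$ and $3n\ln n/p_1\le\tau<\infty$. Regularity is needed only for upper bounds.

### 2.2 Adaptive Mechanism

The *Adaptive Fast (1+1) AIS$_\beta$* [4] uses (1) with a varying exponent $\beta\in[1,\beta_{\max}]$, where $\beta_{\max}=(\log n)^2$. An improvement sets $\beta$ to $\beta_{\max}$. Any other iteration replaces $\beta$ by $\max\{1,(1-\delta)\beta\}$, where $\delta=(\ln\beta_{\max})/\rho$. We take $13n\log n\le\rho=O(n\log n)$ and $\tau=2\rho$, which is within the parameter range of [4]. The initial exponent is arbitrary.

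### 2.3 Mathematical Tools

The ballot argument in part (c) below follows its use for hypermutations by Jansen and Zarges [10].

**Lemma 1.** *Apply a static operator to a string of length $N$ with $z$ zeros, and let $G$ be the net gain in the number of ones.*

*(a) If $1\le s\le d\le z\le N-d$, the offspring has exactly $d-s$ zeros with probability at most $(d/(N-d))^s$.*

*(b) If $z\le N/5$, then $\Pr(G\ge s)\le4^{-\lfloor s/2\rfloor}\Pr(G\ge0)$ for all $s\ge0$.*

*(c) If $p_1\ge\dots\ge p_N$, $z\le N/10$ and $1\le s\le N/10$, then $\Pr(G=-s)\le2p_s$.*

*Proof.* (a) Mutation is symmetric, so the transition probabilities between numbers of zeros satisfy $\binom Nz\Pr(z\to z')=\binom N{z'}\Pr(z'\to z)$. Hence
$$\Pr(z\to d-s)\le\binom N{d-s}\Big/\binom Nd\le\Big(\frac d{N-d}\Big)^s.$$

(b) Fix $M=k$ and let $Y$ be the number of flipped zeros, so that $G=2Y-k$. If $i\ge k/2$ and $\Pr(Y=i+1)>0$, then
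$$\frac{\Pr(Y=i+1)}{\Pr(Y=i)}=\frac{(z-i)(k-i)}{(i+1)(N-z-k+i+1)}\le\frac{z-i}{N-z-i}\le\frac14.$$
Thus $\Pr(G\ge s+2)\le\Pr(G\ge s)/4$ for all $s\ge0$.

(c) Flip all bits one by one in random order, and let $G_k$ be the gain after $k$ flips. Then $\Pr(G=-s)=\sum_{k\ge s}p_k\Pr(G_k=-s)$, which is at most $p_s$ times the expected number of visits of $(G_k)$ to $-s$. At each visit, the unflipped ones outnumber the unflipped zeros by $N-2z-s\ge0.7N$. By the ballot theorem, the ones stay strictly ahead throughout the remaining flips with probability equal to this excess divided by the number of remaining bits. So each visit is the last with probability at least $0.7$. □

For a set $U$ of search points, the *$U$-run* is the algorithm with all its uniformly random points drawn from $U$ instead.

**Lemma 2.** *(a) Suppose that, from every state, the expected time until the optimum is sampled or an ageing iteration is completed is at most $t^*$. Suppose that after the start, and after each restart, the optimum is sampled before the next restart with probability at least $q$. Then $E[T]\le4t^*/q$.*

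*(b) Let a uniform point lie outside $U$ with probability at most $\varepsilon$. Let $\Phi\ge0$ vanish on $U$ and be at least $\Phi^*>0$ on a set $Z$ containing the unique optimum. Suppose that in the $U$-run, while $x\notin Z$, each iteration increases $\Phi(x)$ by at most $\Delta$ in expectation. Then the original algorithm satisfies*
$$\Pr(T\le t)\le t\Delta/\Phi^*+(2t+1)\varepsilon.$$

*Proof.* (a) Each ageing iteration is a restart with probability $1/4$. So a period between restarts has expected length at most $4t^*$, and the expected number of periods is at most $1/q$.

(b) The two runs can be coupled to agree for $t$ iterations, except with probability $(2t+1)\varepsilon$. The $U$-run, stopped on entering $Z$, has expected potential at most $t\Delta$ at time $t$. Apply Markov's inequality. □

### 2.4 Benchmark Functions

For a point $x$ with $z$ zeros,
$$\mathrm{Jump}_k(x)=\begin{cases}z&\text{if }0<z<k,\\ n+k-z&\text{otherwise,}\end{cases}\qquad \mathrm{Cliff}_d(x)=\begin{cases}n-z&\text{if }z\ge d,\\ n-z-d+\frac12&\text{otherwise.}\end{cases}$$
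We always assume $2\le k,d\le n/10$. The *local optima* are the points with $z=k$ and $z=d$, respectively. Two observations apply to both functions.

**(O1)** Let $U=\{x:0.1n\le z\le0.9n\}$. Since $\sum_{i\le n/10}\binom ni\le2^{0.47n}$, we may take $\varepsilon=2^{-n/2}$. In the $U$-run the fitness never drops below its minimum on $U$. Hence the current point always has $z\le0.9n$, and on Jump it never has $0<z<k$.

**(O2)** Consider a regular algorithm. A point with $z>0$ zeros that is not a local optimum has at least $z$ better neighbours. Fitness decreases only in ageing iterations, so Lemma 2(a) applies with $t^*=\tau+\sum_z n/(p_1z)=O(\tau)$. From such a point of age 0, an improvement occurs within $\tau-1$ iterations with probability at least $1-n^{-2}$. So after a start or restart, with probability at least $1-1/n$, the algorithm reaches the optimum, or a local optimum of age 0, before any replacement.

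## 3 CLIFF FUNCTION ANALYSIS

For a static algorithm on $\mathrm{Cliff}_d$, define
$$Q_j=\Pr(j\le M<d),\qquad\Lambda_d=\sum_{j=2}^{d-1}\ln\Big(1+\frac nd\,Q_j\Big).$$
A point with $z<d$ zeros has *depth* $j=d-z$. Its better offspring are of two kinds: deeper points, and points with $-G\in[j,d-1]$, which *fall back* to the first slope. Roughly, $(n/d)Q_j$ measures the odds of falling back from depth $j$.

**Theorem 3.** *On $\mathrm{Cliff}_d$ with $2\le d\le n/10$, every static algorithm has $E[T]=\Omega(e^{\Lambda_d/8})$. Every regular one has $E[T]=O(\tau(n/d)^2e^{12\Lambda_d/p_1})$.*

*Proof.* For the lower bound we use the $U$-run of (O1). Let $\theta_j=1+\frac n{4d}Q_{2j}$, which is non-increasing in $j$. Set $\Phi=\theta_1\cdots\theta_{j-1}$ at depth $j$, and $\Phi=0$ on the first slope. With $r=d/(n-d)\le1/9$, we have $r(\theta_j-1)\le\frac5{18}Q_{2j}$ and $r\theta_j\le\frac7{18}$.

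From the first slope, Lemma 1(a) bounds the expected increase of $\Phi$ by $\sum_{s\ge1}r^s\theta_1^{s-1}\le1$.

At depth $j<d$, only deeper offspring can increase $\Phi$. By Lemma 1(a), with $z$ in the role of $d$, their contribution to the expected relative change is at most
$$\sum_{s\ge1}r^s(\theta_j^s-1)=\frac{r(\theta_j-1)}{(1-r)(1-r\theta_j)}\le\frac{45}{88}Q_{2j}.$$
Now suppose that $M=k\in[2j,d-1]$. By Markov's inequality, at most $k/4$ zeros are flipped with probability at least $3/5$. Then $-G\in[k/2,k]$, so the offspring falls back and $\Phi$ drops to 0. Since $3/5>45/88$, the expected change at depth $j$ is not positive.

At the optimum, $\Phi^*=\theta_1\cdots\theta_{d-1}\le e^{n/4}\le2^{n/2}$. Lemma 2(b) therefore gives $E[T]=\Omega(\Phi^*)$. By concavity and $Q_{2j}\ge Q_{2j+1}$,
$$\ln\Phi^*\ge\frac14\sum_{j=1}^{d-1}\ln\Big(1+\frac ndQ_{2j}\Big)\ge\frac{\Lambda_d}8.$$

For the upper bound we estimate $q$ in Lemma 2(a). By (O2) we may start at a local optimum of age 0. Unless the optimum is found first, consider the iteration in which the age reaches $\tau$. With probability at least $p_1d/(4n)$, the offspring has depth 1 and only the parent is replaced. The next offspring has depth 2 with probability at least $p_1(d-1)/n$. Any uniform points drawn in these two iterations have fitness below $0.8n$, and so lose, with probability $1-o(1)$. We thus reach depth 2 with age 0 with probability $\Omega(d^2/n^2)$.

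At depth $j$, an iteration goes deeper with probability at least $p_1(d-j)/n$. By Lemma 1(c), it falls back with probability at most $2Q_j$. Each depth is met at most once on the way up. By (O2), the ascent therefore succeeds with probability at least $(1-o(1))e^{-S}$, where
$$S=\sum_{j=2}^{d-1}\ln\Big(1+\frac{2nQ_j}{p_1(d-j)}\Big).$$
The terms are non-increasing, because $Q_j/(d-j)$ is the mean of $p_j,\dots,p_{d-1}$. At least half of them have $j\le\lceil d/2\rceil$, and for these $d-j\ge d/3$. Hence $S\le12\Lambda_d/p_1$, and Lemma 2(a) completes the proof. □

For power laws the sum can be evaluated at every cliff position.

**Corollary 4.** *Let $\beta>1$ be constant, $\tau=\lceil3\zeta(\beta)n\ln n\rceil$ and $4\le d\le n/10$. The Fast (1+1) AIS$_\beta$ on $\mathrm{Cliff}_d$ has $\ln E[T]=\Theta(\log n+g)$, where*
$$g=\begin{cases}d\ln(2n/d^\beta)&\text{if }d\le n^{1/\beta},\\ nd^{1-\beta}&\text{if }d>n^{1/\beta},\ \beta<2,\\ (n/d)\ln(2d^2/n)&\text{if }d>n^{1/\beta},\ \beta=2,\\ (n/d)^{1/(\beta-1)}&\text{if }d>n^{1/\beta},\ \beta>2.\end{cases}$$
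*The lower bound holds for every $\tau$. For the stated $\tau$, $\beta>2$ and $d=\Theta(n)$, we have $E[T]=\Theta(n\log n)$.*

*Proof.* The algorithm is regular. We have $Q_j=O(j^{1-\beta})$ for all $j$, and $Q_j=\Omega(j^{1-\beta})$ for $j\le d/2$. With $J=(n/d)^{1/(\beta-1)}$, this gives
$$\Lambda_d=\Theta\Big(\sum_{j=1}^d\ln\big(1+(J/j)^{\beta-1}\big)\Big).$$
The terms are $\Theta(1+\ln(J/j))$ for $j\le J$, and $\Theta((n/d)j^{1-\beta})$ for $j>J$. Since $d\le J$ is equivalent to $d\le n^{1/\beta}$, summing gives $\Lambda_d=\Theta(g)$. Now apply Theorem 3, together with the fact that every unary unbiased algorithm needs $\Omega(n\log n)$ expected evaluations on a function with a unique optimum [12]. □

Thus $\beta=2$ is the threshold for linear gaps. However, no constant $\beta>1$ handles all gaps, because at $d=\lfloor n^{1/\beta}\rfloor$ the runtime is $\exp(\Theta(n^{1/\beta}))$.

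## 4 MULTIMODAL FUNCTIONS WHERE A STATIC OPERATOR LOSES A POLYNOMIAL FACTOR

With our parameters, Theorem 4 of [4] bounds the expected runtime of the adaptive AIS by $O(B(f))$, where
$$B(\mathrm{Jump}_k)=k\ln n\binom nk,\qquad B(\mathrm{Cliff}_d)=\frac{(n\ln n)^3}{d^2}.$$
The *loss* of an algorithm is the maximum of $E[T]/B(f)$ over these functions, for $2\le k,d\le n/10$. A lower bound on the loss thus bounds the true worst-case slowdown relative to the adaptive AIS, up to a constant. An upper bound compares only with its guarantees.

**Lemma 5.** *Let $2\le k\le n/10$ and $\sigma_k=\max_{k\le z\le0.9n}p_z/\binom nz$. On $\mathrm{Jump}_k$, every static algorithm has $E[T]=\Omega(\min\{1/\sigma_k,2^{n/2}\})$. Every regular one has $E[T]=O(\tau+\binom nk/p_k)$.*

*Proof.* By (O1), each iteration of the $U$-run samples the optimum with probability at most $\sigma_k$. Apply Lemma 2(b) to the indicator of the optimum. For the upper bound, a local optimum of age 0 allows $\tau$ attempts, each succeeding with probability $p_k/\binom nk$. By (O2), Lemma 2(a) applies with $q=\Omega(\min\{1,\tau p_k/\binom nk\})$. □

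We first optimise over power laws, allowing the exponent to depend on $n$.

**Theorem 6.** *The infimum of the loss of the Fast (1+1) AIS$_\beta$, over all $\beta\ge1$ and all $\tau$, is $n^{(1+o(1))\ln n/\ln\ln n}$.*

*Proof.* Let $\beta_0=\ln n/\ln\ln n$ and fix $\epsilon\in(0,1)$.

If $\beta\le(1-\epsilon)\beta_0$, take $d=\lfloor\ln n\rfloor$. For $2\le j<d$ we have $Q_j\ge p_j\ge n^{\epsilon-1}/(1+\ln n)$. So $\Lambda_d\ge(\epsilon-o(1))\ln^2n$, and by Theorem 3 the loss is $n^{\Omega(\ln n)}$.

If $\beta>(1-\epsilon)\beta_0$, take $k=\lfloor n/10\rfloor$. Then $\sigma_k\le k^{-\beta}/\binom nk$. By Lemma 5 the loss is $\Omega(\min\{k^\beta,2^{0.03n}\}/(k\ln n))$, which is at least $n^{(1-\epsilon-o(1))\beta_0}$.

For the upper bound, take $\beta=(1+2\epsilon)\beta_0$ and $\tau=\lceil6n\ln n\rceil$. This algorithm is regular. Let $J=(\ln n)^{1/(1+\epsilon)}$, so that $J^\beta=n^{(1+2\epsilon)/(1+\epsilon)}$. For $j\ge J$,
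$$nQ_j\le2nj^{1-\beta}\le2nJ^{3-\beta}j^{-2}\le j^{-2}.$$
Hence $\Lambda_d\le J\ln(1+n)+2=o(\beta_0\ln n)$ for every $d$, and the loss on Cliff is $n^{o(\beta_0)}$. By Lemma 5, the loss on Jump is $O(n^\beta)$. Since $\epsilon$ was arbitrary, the claim follows. □

General distributions do far better. The operator in part (b) below has the $\gamma/k$ shape used in [1], with $\gamma=\lambda/n$. What is new is its analysis for all gaps up to $n/10$, and its optimality.

**Theorem 7.** *The infimum of the loss over all static algorithms is $\Theta(n/\log^2n)$. More precisely:*

*(a) Let $C$ be constant and $\ln^2n\le d\le n/10$. If a static algorithm has $E[T]\le n^C$ on $\mathrm{Cliff}_d$, then it has $E[T]=\Omega\big(\frac{nk}{\log n}\binom nk\big)$ on $\mathrm{Jump}_k$ for at least half of the integers $k\in[d/2,3d/4]$.*

*(b) Let $0<\lambda\le\ln n$ and $\tau=\lceil6n\ln n\rceil$. Let $p_k=\lambda/(nk)$ for $2\le k\le n$, with the remaining mass on $p_1$. For $2\le k,d\le n/10$, the expected runtime is $O\big(\frac{nk}\lambda\binom nk\big)$ on $\mathrm{Jump}_k$ and $O(e^{13\lambda}n^3\log n/d^2)$ on $\mathrm{Cliff}_d$.*

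*Proof.* (a) Let $h=\lceil d/2\rceil$. Theorem 3 gives
$$(h-1)\ln\Big(1+\frac ndQ_h\Big)\le\Lambda_d=O(\log n).$$
Since $d\ge\ln^2n$, it follows that $Q_h=O(\log n/n)$.

We have $\binom n{z+1}\ge9\binom nz$ for $z<d$, and $\binom nz\ge\binom nd$ for $d\le z\le0.9n$. So for $k<d$,
$$\binom nk\sigma_k\le\sum_{z=k}^{d-1}9^{k-z}p_z+9^{k-d}.$$
Summed over $k\in[d/2,3d/4]$, this is at most $\frac98(Q_h+9^{-d/4})=O(\log n/n)$. Therefore at least half of these $k$ have $\binom nk\sigma_k=O(\log n/(nk))$. Lemma 5 and $\binom nk\le2^{0.47n}$ give the claim.

(b) The algorithm is regular, with $p_1=1-o(1)$. Moreover,
$$\Lambda_d\le\frac nd\sum_{j=2}^{d-1}Q_j\le\frac nd\sum_{k=2}^{d-1}kp_k\le\lambda.$$
Apply Theorem 3 and Lemma 5.

Finally, an algorithm with loss at most $n$ satisfies the hypothesis of (a) with $C=5$, so every static algorithm has loss $\Omega(n/\log^2n)$. Conversely, (b) with $\lambda=(\ln n)/26$ has loss $O(\sqrt n)$ on Cliff and $O(n/\log^2n)$ on Jump. □

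## 5 MULTIMODAL FUNCTIONS WHERE EVERY STATIC UNBIASED OPERATOR FAILS

So far one static operator had to serve many functions. We now fix the function first and let the operator be tailored to it.

The function is a path interrupted by gaps of seven types. A gap of type $i$ is crossed by flipping $k_i$ bits, and such a mutation succeeds with probability $\Theta(n^{-1/2})$. Mutations of at least $k_{i+1}$ bits risk a trap. To be safe at types 1 to 6, a static operator must therefore make size $k_7$ about $n^3$ times rarer than size $k_1=3$. It then waits so long at type 7 that it finds a trap hidden behind three specific bits. The adaptive AIS prefers small sizes by trying them *earlier*, and so avoids the long wait.

**Definition 1.** Split $x$ into blocks $u,v,w$, where $u$ has $m=10\lfloor n/200\rfloor$ bits, $w$ has $\lfloor\sqrt n\rfloor$ bits, and $v$ has the remaining bits (at least $0.9n$). Let the *level* $\ell$ be the number of ones in $u$. Let $a$ be the number of zeros in $v$, and let $\pi\in\{0,1\}$ be the parity of $w$.

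Set $k_1=3$ and $k_{i+1}=k_i^{16}$ for $1\le i\le7$. Let $K=k_8$, $L=10K$, $R=\lfloor m/(10L)\rfloor$ and $H=0.8m+RL\le0.9m$. For $0\le j<R$, *segment* $j$ consists of the levels in $[0.8m+jL,\,0.8m+(j+1)L)$. It has *type* $i=1+(j\bmod7)$, an *edge* $e_j=0.8m+jL+5K$, and a *gap* consisting of the levels $e_j<\ell<e_j+k_i-1$. Let $\nu(\ell)$ be the number of edges strictly below $\ell$.

The function Gauntlet takes the following values, and is 0 at all other points.

| Class | Condition | Value |
|---|---|---|
| start | $0.2m\le\ell<0.8m$ and $a+\pi>0$ | $n-a-\pi$ |
| path | $0.2m\le\ell<H$, $\ell$ in no gap, $a=0$, $\pi\equiv\nu(\ell)\pmod 2$ | $2n+\ell$ |
| trap | $\ell\ge0.8m$ and one of (T1)–(T3) holds | $4n-\ell$ |
| summit | $\ell\ge H$ and $a=0$ | $5n+\mathrm{OneMax}(x)$ |

The trap conditions are:

- (T1) $a\ge K$;
- (T2) $\ell$ is in a segment of type $i$ and $a\ge k_{i+1}$;
- (T3) $\ell$ is in a segment of type 7 and the first three bits of $v$ are zero.

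The classes are disjoint, and $1^n$ is the unique optimum. The constants are enormous and have not been optimised, so the separation below is purely asymptotic.

**Theorem 8.** *There is a constant $c>0$ such that, for all large $n$, every static algorithm, with any $p$ and any $\tau\le\infty$, satisfies $\Pr(T\le2^{cn})\le2^{-cn}$ on Gauntlet.*

*Proof.* We first find a type of gap at which the given operator is unsafe. We then build a potential that counts the gaps of this type.

*A dangerous type.* Let $W_k$ be the probability that a mutation flips at least $k$ bits, all of them in $v$. Let $t_i$ be the probability that a mutation of a path point in a segment of type $i$ changes only $v$ and creates a trap. By (T2) and (T3),
$$t_i\ge W_{k_{i+1}}\ge W_K,\qquad t_7\ge n^{-3}W_3.\tag{2}$$

Consider a path point in a segment of type $i$, at or below its edge. A mutation *crosses* if it creates a path or summit point above that edge. A crossing must avoid $v$. For each mutation size, avoiding $v$ is at most as likely as flipping only bits of $v$. So crossings with $M\ge k_{i+1}$ have probability at most $W_{k_{i+1}}$.

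A crossing with $M<k_{i+1}$ stays in the segment. It gains at least $k_i-1$ levels and changes $\pi$, so it has $M\ge k_i$ and touches $w$. Given such a size and that $v$ is avoided, $w$ is touched with probability at most $\eta:=K\sqrt n/m=O(n^{-1/2})$. Hence
$$\Pr(\text{crossing})\le\eta W_{k_i}+W_{k_{i+1}}.\tag{3}$$

Some type $i$ satisfies $\eta W_{k_i}\le t_i$. Otherwise, (2) would give $W_{k_{i+1}}<\eta W_{k_i}$ for all $i$, and so
$$n^{-3}W_3\le t_7<\eta W_{k_7}\le\eta^7W_3.$$
This is impossible, as $\eta^7=O(n^{-7/2})$. Fix such a type and call it *dangerous*. By (2) and (3), its crossing probability is at most $2t_i$.

*The potential.* Let $U$ be the start class. A uniform point lies outside $U$ with probability $2^{-\Omega(n)}$, and in the $U$-run the current point never has fitness 0. Let $D(x)$ be the number of dangerous edges strictly below the level of $x$, and let $\theta=1.05$. Define
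$$\Phi(x)=\begin{cases}\theta^{D(x)}&\text{on path and summit points,}\\ \frac34\theta^{D(x)}&\text{on traps,}\\0&\text{elsewhere.}\end{cases}$$
Let $Z$ be the set of points of positive fitness and level at least $0.85m$. On $Z$ we have $\Phi\ge2^{\Omega(n)}$. By Lemma 2(b), it suffices to show that outside $Z$ the expected increase of $\Phi$ is at most 2.

Let $G$ be the gain in level of the offspring $y$, and let $D'=D(y)-D(x)$. Dangerous edges are $7L$ apart, so $D'\le\lceil G/(7L)\rceil$ when $G\ge0$. Conditioned on the flips outside $u$, the mutation acts on $u$ as a static operator, so Lemma 1 applies to $u$. Hence, if $x$ has level at least $0.8m$ and $\mathcal A$ is an event determined by the flips in $v$, Lemma 1(b) gives
$$E\big[\theta^{D'};\,G\ge0,\ \mathcal A\big]\le\Big(\theta+\sum_{h\ge1}\theta^{h+1}4^{-3Lh}\Big)\Pr(G\ge0,\ \mathcal A)\le\theta^2\Pr(G\ge0,\ \mathcal A).\tag{4}$$

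*Case 1: $x$ has level below $0.8m$.* Its level is at least $0.2m$. By Lemma 1(a), $y$ has level $0.8m+s$ with probability at most $4^{-s}$. The expected increase is therefore at most $E[\Phi(y)]\le1+\sum_{s\ge1}(\theta/4)^s\le2$.

*Case 2: $x$ is a trap.* Reaching the summit requires $G\ge0.04m$, which by Lemma 1(b) has probability at most $4^{-\lfloor0.02m\rfloor}\le\theta^{-R}/2$. Any other offspring with $f(y)\ge f(x)$ is a trap of no higher level and cannot increase $\Phi$. Since $\Phi\le\theta^R$, this settles the iterations in which the age of $x$ stays below $\tau$.

Now let the age be at least $\tau$, and suppose $f(y)\le f(x)$. With probability $1/2$ the parent survives and $\Phi$ is unchanged. With probability $1/4$ only the offspring survives. Otherwise $\Phi$ drops to 0. Given $y$, the expected change is thus at most
$$\tfrac14\Phi(y)-\tfrac12\Phi(x)\le\theta^{D(x)}\big(\tfrac14\theta^{D'}-\tfrac38\big).$$
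The right-hand side is negative if $G<0$. By (4), its expectation over the event $G\ge0$ is not positive. The only improvements in that event are summit points, for which the true change exceeds the right-hand side by at most $2\theta^R$. So the expected increase is at most 1.

*Case 3: $x$ is a path point in a segment of type $i$.* Only an improvement can increase $\Phi$, and an improving offspring always becomes the current point. We split the improvements into four groups and bound their contributions to the expected relative change of $\Phi$.

(i) *Offspring with $a\ge K$ and $G\ge0$.* All of these are traps. By (4), they contribute at most $\frac34\theta^2-1<-0.17$ times their probability.

(ii) *Other traps with $G\le5K$.* Here $D'\le1$, so the same bound holds. Groups (i) and (ii) include all traps that differ from $x$ only in $v$. Together they contribute at most $-0.17t_i$.

(iii) *Improvements with $a<K$ and $G>5K$.* Fix the size $M=k>5K$. At least $k-K$ flips must avoid $v$, which has probability at most $2^k10^{K-k}$. This is possible only if $k\le n/10+K\le n/5$. In that case all $k$ flips lie in $v$ with probability $\omega_k\ge0.7^k$. Since $\Phi(y)/\Phi(x)\le\theta^k$ and $2\theta/7=0.3$, the contribution is at most
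$$\sum_{k>5K}p_k\,\omega_k\,10^K\,0.3^k\le(10\cdot0.3^5)^KW_K\le0.03t_i.$$

(iv) *Path and summit points with $0<G\le5K$.* These do not pass the edge of the next segment. So $D'=0$, unless $i$ is the dangerous type and the mutation crosses, in which case $D'=1$. The contribution is at most $(\theta-1)\cdot2t_i=0.1t_i$.

The total is at most $(-0.17+0.03+0.1)t_i\le0$. No constant above depends on $p$ or $\tau$, so Lemma 2(b) proves the theorem. □

Uniform sampling is itself a static operator, so the best static expected runtime on Gauntlet is $2^{\Theta(n)}$. The adaptive AIS needs no tuning beyond Section 2.2.

**Theorem 9.** *The Adaptive Fast (1+1) AIS$_\beta$ with $13n\log n\le\rho=O(n\log n)$ and $\tau=2\rho$ optimises Gauntlet in expected time $O(n^2\log n)$.*

*Proof.* We show that, after a start or restart, the optimum is found before any replacement with probability $1-o(1)$. Gauntlet takes at most $6n+1$ values, so Lemma 2(a) with $t^*=(6n+1)\tau$ then gives the claim.

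A *stage* consists of the iterations after one improvement, up to and including the next. Within a stage, $\beta\ge\beta_{\max}/2$ for the first $n$ iterations and $\beta\ge2$ for the first $\rho/2$. After $\rho$ iterations $\beta=1$, and no replacement has yet occurred. Whenever $\beta\ge2$, a single bit is flipped with probability at least $1/2$. So if all points of the current fitness have a better neighbour,
$$\Pr(\text{the stage lasts more than }\rho/2\text{ iterations})\le\Big(1-\frac1{2n}\Big)^{\lfloor\rho/2\rfloor}\le n^{-3}.\tag{5}$$

*Reaching the path.* Using the same random choices, run the algorithm on the function $n-a-\pi$, defined on all strings. That run never inspects $u$, so the $u$-block of every sampled point is uniformly distributed. By Chernoff and union bounds, with probability $1-o(1)$ all points sampled in its first $n^3$ iterations have level in $[0.2m,0.8m)$. As long as this holds, the two runs agree until $a+\pi=0$, which means that a path point has been reached.

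With probability $1-o(1)$, the initial point has $a\ge n/4$. A single bit is flipped with probability at least $1/(1+\ln n)$ for every $\beta\ge1$. So the first improvement comes within $n$ iterations with probability $1-o(1)$. At most $n$ stages follow, and (5) applies to each. Hence, with probability $1-o(1)$, a stage begins at a path point.

*Following the path.* We claim that a stage beginning at a path point ends within $\rho$ iterations, at a higher path point or on the summit, with probability $1-O(n^{-2}\log n)$. During these iterations, the current point remains a path point of the same level $\ell$.

Suppose that $\ell$ is not an edge. Flipping any one of the at least $0.1m$ zeros of $u$ is then an improvement of the required kind. In each of the first $n$ iterations, $\Pr(M\ge2)\le n2^{-\beta_{\max}/2}=n^{-\omega(1)}$, and a single flip cannot create a trap. So the stage fails with probability $n^{-\omega(1)}$.

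Suppose that $\ell$ is an edge of type $i$. Let $b=\ln n/(4\ln k_i)$, so that $k_i^{-b}=n^{-1/4}$. At most $\rho$ iterations of the stage have $\beta\ge b$. In each of them,
$$\Pr(M\ge k_{i+1})\le nk_{i+1}^{-b}=n^{-3}.$$
A smaller mutation stays in the segment and can create a trap only through (T3), which has probability at most $(K/n)^3$. So a trap appears in these iterations with probability $O(\rho n^{-3})$.

Unless the stage ends earlier, it has $\Theta(1/\delta)=\Theta(n\log n/\log\log n)\ge n$ iterations with $b\le\beta\le1.5b$. In each of them, $\Pr(M=k_i)\ge n^{-3/8}/2$. A mutation of that size flips $k_i-1$ zeros of $u$ and one bit of $w$ with probability $\Omega(n^{-1/2})$, and this creates a path point beyond the gap. All these attempts fail with probability $e^{-\Omega(n^{1/8})}$. This proves the claim.

There are fewer than $n$ stages on the path, so the summit is reached with probability $1-o(1)$.

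*Climbing the summit.* Every summit point other than $1^n$ has a better neighbour, and only summit points are accepted. At most $n$ stages remain, and (5) applies to each. □

The successful run uses no replacement. Thus, even with $\tau=\infty$, the adaptive operator succeeds within $O(n^2\log n)$ iterations with probability $1-o(1)$. The separation therefore also holds, with high probability, between elitist (1+1) algorithms.

## 6 CONCLUSION

We have compared the adaptive hypermutation of [4] with all static unbiased operators in the (1+1) AIS. On Jump and Cliff with gaps up to $n/10$, the best static distribution comes within $\Theta(n/\log^2n)$ of the adaptive guarantees, although every fixed power law of the form (1) is superpolynomially further away. On Gauntlet, adaptation makes the difference between polynomial and exponential time. A static operator can rank mutation sizes only by their frequency, and the costs of successive preferences multiply. A schedule that is reset after each success can rank them by time.

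Our lower bounds do not cover populations or position-dependent operators, and Gauntlet is an artificial function with very large constants. It would be interesting to know whether a comparable separation occurs on a function of unitation or on a classical combinatorial problem.
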